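# How many controls does a strongly convex reachable set need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the system $x'\in Ax+U$, $x(0)=0$, in $\mathbb R^n$ be controllable, where the convex compact set $U\ni0$ spans a prescribed $m$-dimensional subspace. We prove that some choice of $U$ makes the reachable set strongly convex if and only if $m\ge n-1$. For $m=n-1\ge2$ a spindle works and no ellipsoid does. For $m\le n-2$ we find the best order, over all $U$, of the modulus of continuity of the supporting element. It is $\delta\ln(1/\delta)$ when the controllability index $k$ equals $2$, and $\delta^{1/(k-1)}$ when $k\ge3$. We also show that the gradient projection method with constant step $\alpha$ for the distance to a convex compact set converges for all targets and all separating initial vectors exactly when the set is strongly convex with radius $2/\alpha$. For $m\le n-2$ we bound the worst-case accuracy of this method from below for every $U$, with a matching bound for a ball.

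**Keywords:** reachable set, strong convexity, controllability index, support function, gradient projection method.

## Introduction

Let $n\ge2$, $A\in\mathbb R^{n\times n}$, and let $U\subset\mathbb R^n$ be a convex compact set with $0\in U$. The reachable set of the system $x'\in Ax+U$, $x(0)=0$, at time $t>0$ is the Aumann integral
$$M(t)=\int_0^te^{A\tau}U\,d\tau .$$
Fix a subspace $L\subset\mathbb R^n$ and call $U$ *admissible* if its linear hull is $L$. Thus $m=\dim L$ is the number of controls. The pair $(A,L)$ is *controllable* if $L+AL+\dots+A^{k-1}L=\mathbb R^n$ for some $k$. The least such $k$ is the *controllability index*.

In [1] the gradient projection method is used to decide whether $M(t)$ meets a given convex set. Linear convergence is obtained there under the assumption that $M(t)$ is strongly convex. The dynamics can produce this property even when $U$ lacks it [2]. This suggests two questions.

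**Problem 1.** For which pairs $(A,L)$ does some admissible $U$ make $M(t)$ strongly convex? How close to strong convexity can one get for the other pairs?

**Problem 2.** Does the method need strong convexity, and what accuracy does it reach without it?

We write $(x,y)$ for the scalar product, $B_R(x)$ for the closed ball and $S_1$ for the unit sphere. For a convex compact set $Z$ put $s(p,Z)=\max_{z\in Z}(p,z)$, and let $Z(p)$ be the set of maximizers (the supporting element). Define
$$\omega_Z(\delta)=\sup\{\|z-z'\|:\ z\in Z(p),\ z'\in Z(q),\ p,q\in S_1,\ \|p-q\|\le\delta\},$$
$$\Delta_Z(p,q)=s(p+q,Z)+s(p-q,Z)-2s(p,Z).$$
The function $\Delta_Z$ is nonnegative, Lipschitz and positively homogeneous in the pair $(p,q)$. It is even and convex in $q$, and additive under Minkowski addition of sets. For orthonormal $p,a$ and $z_\pm\in Z(p\pm\delta a)$ we have
$$\Delta_Z(p,\delta a)\le\delta(a,z_+-z_-)\le\delta\,\omega_Z(2\delta).\tag{1}$$

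An intersection of closed balls of radius $R$ is called *strongly convex with radius $R$*. Each of the following is equivalent to this property [3, Ch. 4]:

- $\omega_Z(\delta)\le R\delta$ for all $\delta$;
- the function $R\|p\|-s(p,Z)$ is convex;
- $Z\subset B_R(z-Rp)$ for all $p\in S_1$, $z\in Z(p)$.

We say that the *supporting condition* holds at a given $p\in S_1$ if the last inclusion holds for this $p$ with some $R$. It implies
$$\Delta_Z(p,q)\le R(\|p+q\|+\|p-q\|-2)\le R\|q\|^2\qquad(q\in\mathbb R^n).\tag{2}$$
A set is *uniformly smooth* if it is the sum of a convex compact set and a ball of positive radius. For $U$, strong convexity and uniform smoothness are understood inside $L$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system and on $t$, but not on $\delta$ or on the step of the method.

## Main result

Sufficient conditions for strong convexity of $M(t)$ are given in [2, 4]. They cover, in particular, a ball $U$ with $m=n$. Convexity of power type for set-valued integrals was studied by Veliov [5]. For normal systems with a box of controls, Colombo and Nguyen [6, Theorem 3.3, Remark 3.4] proved an estimate that gives $\omega_{M(t)}(\delta)\le C\delta^{1/(n-1)}$, and showed that the exponent is optimal for $x^{(n)}=u$. For a ball of controls, logarithmic terms caused by a jump of the optimal control occur in the asymptotic expansions of Danilin and Il'in [7]. Problem 1 requires lower bounds that hold for all control sets.

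Let $P$ be the orthogonal projector onto $L$, and put $y_p(\tau)=Pe^{A^T\tau}p$. Since $s(p,M(t))=\int_0^ts(y_p(\tau),U)\,d\tau$, we have
$$\Delta_{M(t)}(p,q)=\int_0^t\Delta_U(y_p(\tau),y_q(\tau))\,d\tau.\tag{3}$$
The following lemma is where codimension two enters.

**Lemma.** *Let $W\subset\mathbb R^m$ be a convex compact set with more than one point, $N$ a Euclidean space with $\dim N\ge2$, and $D:N\to\mathbb R^m$ a linear map. There are unit vectors $p\in N$, $a\in\mathbb R^m$ and a number $c>0$ such that*
$$\Delta_W(rDp,a)\ge\frac c{1+r}\qquad\text{for all }r\ge0.\tag{4}$$

**Proof.** We may assume $\dim N=2$. Suppose that $(Dp,\cdot)$ is constant on $W$ for some unit $p$. Then $\Delta_W(rDp,a)=s(a,W)+s(-a,W)$, which is a positive constant for a suitable $a$.

Otherwise $V=DN$ is a plane, and the orthogonal projection $W'$ of $W$ onto $V$ has interior points in $V$. Take a disc $Q\subset W'$ of radius $\varrho>0$ touching the boundary of $W'$. Let $b$ be the unit outer normal at a point of contact. Then $s(\cdot,Q)\le s(\cdot,W)$ on $V$, with equality at $b$. Choose a unit $a\in V$ orthogonal to $b$, and a unit $p$ with $Dp=\beta b$, $\beta>0$. We obtain
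$$\Delta_W(rDp,a)\ge\Delta_Q(r\beta b,a)=2\varrho\left(\sqrt{r^2\beta^2+1}-r\beta\right)\ge\frac{\varrho}{1+r\beta}.\qquad\square$$

For $0<\delta\le2$ put
$$\varphi_2(\delta)=\delta\ln(4/\delta),\qquad\varphi_k(\delta)=\delta^{1/(k-1)}\quad(k\ge3).$$

**Theorem 1.** *Let $(A,L)$ be controllable with index $k$, and let $t>0$. An admissible $U$ with strongly convex $M(t)$ exists if and only if $m\ge n-1$. More precisely, the following statements hold for admissible sets $U$.*

1. *Let $m\le n-2$. For every $U$ there are unit vectors $p\in L^\perp$, $a\in L$ such that*
$$\Delta_{M(t)}(p,\delta a)\ge c\,\delta\varphi_k(\delta)\quad\text{for all small }\delta>0.\tag{5}$$
*Hence $\omega_{M(t)}(\delta)\ge c\varphi_k(\delta)$ for small $\delta$, and the supporting condition fails at $p$.*
2. *If $m\le n-1$ and $U$ is strongly convex in $L$, then $\omega_{M(t)}(\delta)\le C\varphi_k(\delta)$ for $0<\delta\le2$.*
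3. *Let $m=n-1$, let $\nu$ be a unit normal to $L$, and put $v=PA^T\nu/\|PA^T\nu\|$. Let $U$ be the spindle obtained by intersecting all balls of radius $2$ in $L$ that contain $v$ and $-v$. Then $M(t)$ is strongly convex.*
4. *If $m=n-1\ge2$ and $U$ is uniformly smooth in $L$, for example an ellipsoid, then the conclusions of statement 1 hold with $k=2$.*

**Proof.** For $m=n$ one can take a ball [4], so it suffices to prove statements 1–4. When $m=n-1$, controllability gives $AL\not\subset L$, so $k=2$ and $PA^T\nu\ne0$.

*Statement 1.* Let $k=2$. Apply the lemma to $W=U\subset L$, $N=L^\perp$, $D=PA^T$. For the resulting vectors,
$$y_p(\tau)=\tau Dp+O(\tau^2),\qquad y_a(\tau)=a+O(\tau).$$
Keep only the interval $[0,\sigma]$, $\sigma=\delta^{2/3}$, in (3). By (4),
$$\Delta_{M(t)}(p,\delta a)\ge\int_0^\sigma\Delta_U(\tau Dp,\delta a)\,d\tau-C(\sigma^3+\delta\sigma^2)\ge c\delta^2\ln(1+\delta^{-1/3})-C\delta^2.$$
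This gives (5).

Let $k\ge3$. Take a unit $p$ orthogonal to $L+\dots+A^{k-2}L$ and any unit $a\in L$. Then $y_p(\tau)=O(\tau^{k-1})$ and $w=\Delta_U(0,a)>0$. For $0\le\tau\le c\delta^{1/(k-1)}$ with $c$ small, the integrand in (3) is at least
$$w\delta-C(\tau^{k-1}+\delta\tau)\ge w\delta/2.$$
Again (5) follows. The remaining assertions follow from (1) and (2).

*Statement 4.* Take $p=\nu$ and a unit $a\in L$ orthogonal to $v$. Since $U$ has a ball $Q\subset L$ as a summand, $\Delta_U\ge\Delta_Q$. The last computation in the proof of the lemma gives (4) with $D=PA^T$, and the argument for $k=2$ applies.

*Statement 2.* We estimate the set where the switching function is small, as is done for scalar controls in [6]. By controllability and analyticity, $y_p$ has finitely many zeros on $[0,t]$ for each $p\in S_1$. Therefore $M(t)(p)=\int_0^te^{A\tau}U(y_p(\tau))\,d\tau$. For nonzero $y,y'\in L$, strong convexity of $U$ gives
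$$\|U(y)-U(y')\|\le C\min\{1,\|y-y'\|/\|y\|\}.$$
Hence, for $p,q\in S_1$ with $\|p-q\|\le\delta$,
$$\|M(t)(p)-M(t)(q)\|\le C\int_E\min\Big\{1,\frac{\delta}{\|y_p(\tau)\|}\Big\}d\tau,\tag{6}$$
where $E=\{\tau\in[0,t]:U(y_p(\tau))\ne U(y_q(\tau))\}$.

By the definition of $k$ and compactness, $\sum_{j<k}\|y_p^{(j)}(\tau)\|\ge c$ on $S_1\times[0,t]$. By uniform continuity, $[0,t]$ has a finite partition, independent of $p$, with the following property. On each interval some coordinate $g$ of $y_p$ satisfies $|g^{(j)}|\ge c$ for some $j\le k-1$.

If $j=0$, the set $\{|g|\le\varepsilon\}$ in this interval is empty for small $\varepsilon$. If $j\ge1$ and this set has measure $l>0$, it contains $j+1$ points at mutual distances at least $l/j$. The divided difference of $g$ at these points has modulus at least $c/j!$ and at most $C\varepsilon l^{-j}$. So $l\le C\varepsilon^{1/j}$. Consequently, uniformly in $p$,
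$$\operatorname{meas}\{\tau\in[0,t]:\|y_p(\tau)\|\le\varepsilon\}\le C\varepsilon^{1/(k-1)}\qquad(\varepsilon>0).$$
Integrating over level sets, we bound the integral in (6) by
$$\int_0^1\min\{t,\,C(\delta/\lambda)^{1/(k-1)}\}\,d\lambda\le C\varphi_k(\delta).$$

*Statement 3.* The centre of a ball of radius $2$ containing $\pm v$ has norm at most $\sqrt3$. So $U\supset L\cap B_{2-\sqrt3}(0)$, and $U$ is admissible. It is strongly convex in $L$, so (6) holds. If $y\in L$ is a unit vector with $(y,v)\ge1/2$, then $B_2(v-2y)$ contains $\pm v$, whence $U(y)=\{v\}$. By symmetry,
$$U(y)=\{\pm v\}\quad\text{whenever the angle between $y\in L$ and $\pm v$ is at most }\pi/3.\tag{7}$$

Partition $[0,t]$ into closed intervals of length at most $\varepsilon_0$, where $\varepsilon_0$ is small and independent of $p,q$. On such an interval $I$, let $\|y_p\|$ attain its minimum $\eta$ at $\tau_0$. If $\eta\ge\varepsilon_0$, the contribution of $I$ to (6) is at most $C\delta$.

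Let $\eta<\varepsilon_0$. Write $e^{A^T\tau_0}p=y_p(\tau_0)+\xi\nu$. For small $\varepsilon_0$ we have $|\xi|\ge e^{-\|A\|t}/2$, and $y_p'(\tau)=\xi PA^T\nu+O(\varepsilon_0)$ on $I$. Put $\gamma=\xi\|PA^T\nu\|$. Then $|\gamma|\ge c$, and $\varepsilon_0$ can be fixed so that $\|y_p'-\gamma v\|\le|\gamma|/4$ on $I$. For both $y=y_p(\tau)$ and $y=y_q(\tau)$, $\tau\in I$, it follows that
$$\|y-\gamma(\tau-\tau_0)v\|\le\tfrac14|\gamma||\tau-\tau_0|+\eta+C\delta.$$
For a large constant $C_1$ and $|\tau-\tau_0|\ge C_1(\eta+\delta)$, the right side is at most $\frac12|\gamma||\tau-\tau_0|$. Both vectors then make an angle of at most $\pi/6$ with $\gamma(\tau-\tau_0)v$, so $\tau\notin E$ by (7). The contribution of $I$ to (6) is therefore at most
$$C(\eta+\delta)\min\{1,\delta/\eta\}\le2C\delta,$$
where the minimum is $1$ if $\eta=0$. Summation over the intervals gives $\omega_{M(t)}(\delta)\le C\delta$. $\square$

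For example, consider $x_1'=x_2$, $x_2'=u_1$, $x_3'=u_2$. The reachable set is not strongly convex when $u$ ranges over a disc. It is strongly convex when $u$ ranges over the lens of statement 3, with vertices $(\pm1,0)$. For a point mass $\xi''\in W$ in $\mathbb R^m$, $m\ge2$, no convex body $W\ni0$ of forces gives a strongly convex reachable set in the phase space.

The obstruction for $m\le n-2$ persists when the data depend on time and, for small $t$, when the drift is nonlinear.

**Theorem 2.** *Let $1\le m\le n-2$ and $x(0)=0$.*

1. *Consider $x'\in A(\tau)x+B(\tau)W(\tau)$ on $[0,t]$. Let $A(\cdot)$ be integrable, $B(\cdot)$ an absolutely continuous $n\times m$ matrix of rank $m$, and $W(\cdot)$ a bounded measurable map with nonempty convex compact values in $\mathbb R^m$. If the reachable set $Z$ at time $t$ is not a point, then it violates the supporting condition at some $p\in S_1$.*
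2. *Consider $x'\in F(x)+U$, where $F$ is $C^2$ near $0$, $U$ is admissible and $F'(0)L\not\subset L$. For all sufficiently small $t>0$, the convex hull $Z$ of the reachable set at time $t$ is not strongly convex.*

**Proof.** 1. We have $Z=\int_0^tG(\tau)W(\tau)\,d\tau$, where $G$ is the product of the transition matrix and $B$. It is absolutely continuous and has rank $m$. On a set of positive measure $W(\tau)$ is not a point. Choose $\tau_0\in(0,t)$ in this set such that $G'(\tau_0)$ exists and $\tau_0$ is a Lebesgue point of $W(\cdot)$ in the Hausdorff metric.

Apply the lemma to $W(\tau_0)$, $N=\ker G(\tau_0)^T$, $D=G'(\tau_0)^T$, and choose $q$ with $G(\tau_0)^Tq=a$. Fix $K>0$. Uniformly for $0\le\tau\le K\delta$,
$$G(\tau_0+\tau)^Tp=\tau Dp+o(\delta),\qquad G(\tau_0+\tau)^T\delta q=\delta a+o(\delta).$$
Restrict the analogue of (3) to $[\tau_0,\tau_0+K\delta]$. Both arguments are $O(\delta)$ there, so replacing $W(\tau_0+\tau)$ by $W(\tau_0)$ changes the integral by $o(\delta^2)$. Hence
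$$\liminf_{\delta\to0}\delta^{-2}\Delta_Z(p,\delta q)\ge\int_0^K\Delta_{W(\tau_0)}(rDp,a)\,dr\ge c\ln(1+K).$$
Since $K$ is arbitrary, (2) fails for every $R$.

2. For small $t$ the reachable set is compact, and its points have norm $O(t)$. Suppose that $Z$ is strongly convex with radius $R$. For $p\in S_1\cap L^\perp$ the point $z=Z(p)$ is reached by some control $u_*$. Put $b=b(p)=PF'(z)^Tp$.

Fix $K>0$ and a unit $a\in L$. Replace $u_*$ on $[t-K\delta,t]$ by another control $u$. On this interval both trajectories stay within $O(\delta)$ of $z$. So the endpoint moves by
$$\int_0^{K\delta}e^{F'(z)\tau}(u-u_*)(t-\tau)\,d\tau+O(\delta^3),$$
uniformly in $u$. Also $Pe^{F'(z)^T\tau}(p\pm\delta a)=\tau b\pm\delta a+O(\delta^2)$. Maximization over $u$ gives
$$s(p\pm\delta a,Z)\ge(p\pm\delta a,z)+\int_0^{K\delta}\big[s(\tau b\pm\delta a,U)-(\tau b\pm\delta a,u_*(t-\tau))\big]d\tau-O(\delta^3).$$
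Add these two inequalities, and use $(b,u_*)\le s(b,U)$ and (2). Dividing by $\delta^2$ and letting $\delta\to0$, then $K\to\infty$, we get
$$\int_0^\infty\Delta_U(rb,a)\,dr\le R.$$

The integrand equals $r\Delta_U(b,a/r)$ and is nonincreasing by convexity, so it is $o(1/r)$. Thus $\Delta_U(b,\varepsilon a)=o(\varepsilon^2)$. Applying this to a basis of $L$ and using convexity, we obtain $\Delta_U(b,y)=o(\|y\|^2)$ for $y\in L$.

For $u_0\in U(b)$, the convex function $s(b+y,U)-s(b,U)-(u_0,y)$ of $y\in L$ lies between $0$ and $\Delta_U(b,y)$. Its subgradients therefore vanish at $0$ and are $o(\|y\|)$ at $y$. This means that $U(b)=\{u_0\}$ and $U(b+y)=u_0+o(\|y\|)$.

The map $p\mapsto b(p)$ is Lipschitz because $Z(\cdot)$ is. So $p\mapsto U(b(p))$ has zero derivative everywhere on the sphere $S_1\cap L^\perp$. This sphere is connected, and hence $U(b(p))=U(b(-p))$.

Choose $p\in S_1\cap L^\perp$ with $v=PF'(0)^Tp\ne0$. Then $b(\pm p)=\pm v+O(t)$, with a constant independent of $R$. These two vectors have a common supporting point in $U$, so $s(v,U)+s(-v,U)=O(t)$. The left side is positive and independent of $t$, which is a contradiction for small $t$. $\square$

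We turn to Problem 2. Let $Z\subset\mathbb R^n$ be a convex compact set, and fix any selection $z(p)\in Z(p)$, $p\in S_1$. For a target $x$ put
$$f(p)=s(p,Z)-(p,x),\qquad f'(p)=z(p)-x,\qquad S=\{p\in S_1:f(p)\le0\}.$$
If $d=\operatorname{dist}(x,Z)>0$, then $\min_{S_1}f=-d$. The minimum is attained at the vector $p_0$ for which $x-dp_0$ is the nearest point of $Z$. The method of [1] is
$$p_{j+1}=\frac{p_j-\alpha f'(p_j)}{\|p_j-\alpha f'(p_j)\|},\qquad p_1\in S.\tag{8}$$
In [1] it is applied to $M(t)+(-M_0)$, where the target set is $M_0+B_r(0)$. Varying $x$ amounts to translating that set. The *residual* $\operatorname{res}(p)=\|(I-pp^T)f'(p)\|$ is the norm of the tangential gradient.

Linear convergence for strongly convex sets and sufficiently small steps is known [1]; see also [8, 9]. The next theorem gives the exact threshold and the converse.

**Theorem 3.** *Let $\alpha>0$. If $Z$ is strongly convex with radius $2/\alpha$, then for all $x\notin Z$ and $p_1\in S$ the sequence (8) converges to $p_0$ at a geometric rate. Otherwise there are $x\notin Z$ and distinct $p,q\in S$ that are interchanged by the iteration (8).*

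**Proof.** Let one step take $p\in S_1$ to $q$, so that $\alpha f'(p)=p-\lambda q$ with $\lambda=\|p-\alpha f'(p)\|>0$. Direct calculation gives
$$f(q)-f(p)=s(q,Z)-(q,z(p))-\frac{1+\lambda}{2\alpha}\|p-q\|^2,\tag{9}$$
$$\operatorname{res}(p)=\frac\lambda\alpha\sqrt{1-(p,q)^2}\le\frac\lambda\alpha\|p-q\|.\tag{10}$$

Suppose that $Z$ is strongly convex with radius $2/\alpha$. The supporting ball at $z(p)$ gives $s(q,Z)-(q,z(p))\le\|p-q\|^2/\alpha$. For $p\in S$,
$$\lambda^2=1-2\alpha f(p)+\alpha^2\|f'(p)\|^2\ge1+\alpha^2d^2.$$
As in [1], we also have $\operatorname{res}(p)^2\ge d^2-f(p)^2\ge d(f(p)+d)$. Hence
$$f(q)-f(p)\le-\frac{\lambda-1}{2\alpha}\|p-q\|^2\le-\frac{\alpha d(\lambda-1)}{2\lambda^2}\,(f(p)+d).$$
So $q\in S$. Since $\lambda$ is bounded above and bounded away from $1$, the values $f(p_j)+d$ decrease geometrically. It remains to note that $f(p)+d\ge d\|p-p_0\|^2/2$, because $x-dp_0\in Z$.

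For the converse we first describe how a cycle arises. Suppose that $p\ne q$ are unit vectors and
$$z(p)-z(q)=\rho_1p-\rho_2q,\qquad\mu_i:=\alpha\rho_i-1>0.\tag{11}$$
For $x=z(p)-(p-\mu_2q)/\alpha$ we get $p-\alpha f'(p)=\mu_2q$ and $q-\alpha f'(q)=\mu_1p$. So the iteration interchanges $p$ and $q$, and
$$\alpha f(p)=1-\mu_2\,(p,q),\qquad\alpha f(q)=1-\mu_1\,(p,q).\tag{12}$$

Now let $Z$ fail to be strongly convex with radius $2/\alpha$. We claim that for some $\rho>2/\alpha$ and every $\varepsilon>0$ there are $w\in S_1$ and $v\perp w$ with $\|v\|\le\varepsilon$ and $\Delta_Z(w,v)>\rho\|v\|^2$.

If not, take orthonormal $a,b$ and put $g(\theta)=s(a\cos\theta+b\sin\theta,Z)$. For each $\rho>2/\alpha$, all small $\eta$ and all $\theta$,
$$g(\theta+\eta)+g(\theta-\eta)-2g(\theta)\cos\eta\le\rho\cos\eta\,\tan^2\eta.$$
Dividing by $\eta^2$ and passing to the limit gives $g''+g\le2/\alpha$ in the sense of distributions. Then $(2/\alpha)\|p\|-s(p,Z)$ is convex on every plane through $0$, and so on $\mathbb R^n$. This contradiction proves the claim.

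Take such a $w$ for a small $\varepsilon$. Let $v$ maximize $\Delta_Z(w,\cdot)-\rho\|\cdot\|^2$ on $w^\perp\cap B_\varepsilon(0)$. Then $v\ne0$. Put
$$p=\frac{w+v}{\|w+v\|},\qquad q=\frac{w-v}{\|w-v\|},\qquad\zeta=z(p)-z(q),\qquad\kappa=(p,q).$$
The vector $\zeta$ is a subgradient of $\Delta_Z(w,\cdot)$ at $v$. Hence $v$ also maximizes $(\zeta,\cdot)-\rho\|\cdot\|^2$ on the same ball. So the projection of $\zeta$ onto $w^\perp$ equals $2\rho'v$ for some $\rho'\ge\rho$. It follows that
$$\zeta=\rho_1p-\rho_2q,\qquad\rho_1+\rho_2=2\rho'\sqrt{1+\|v\|^2}\ge2\rho.$$

The inequalities $(\zeta,p)\ge0\ge(\zeta,q)$ read $\rho_1\ge\kappa\rho_2$ and $\rho_2\ge\kappa\rho_1$. Therefore $\rho_i\ge2\kappa\rho/(1+\kappa)\ge\kappa\rho$. Since $\alpha\rho>2$ and $\kappa\to1$ as $\varepsilon\to0$, we have $\kappa\mu_i>1$ for small $\varepsilon$. Thus (11) holds, and (12) gives $f(p)<0$, $f(q)<0$. In particular $x\notin Z$. $\square$

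Under the assumptions of statement 1 of Theorem 1, estimate (5) passes to $M(t)+(-M_0)$ for any convex compact $M_0$, by additivity of $\Delta$. Hence every constant step produces a cycle for some translate of the target set.

We finish by estimating the resulting loss of accuracy. Let $Z=M(t)$ and fix $0<d_1<d_2$. Define
$$\mathcal E(\alpha)=\sup\Big\{\inf_{j\ge1}\operatorname{res}(p_j):\ d_1\le\operatorname{dist}(x,Z)\le d_2,\ p_1\in S\Big\}.$$
For these targets $f'$ is uniformly bounded. So for small $\alpha$ the iteration is defined on all of $S_1$, and $0<\lambda\le2$. The constants below may also depend on $d_1,d_2$.

**Theorem 4.** *Let $(A,L)$ be controllable with index $k$, and let $m\le n-2$. For every admissible $U$ and all sufficiently small $\alpha>0$,*
$$\mathcal E(\alpha)\ge e^{-C/\alpha}\quad(k=2),\qquad\mathcal E(\alpha)\ge c\,\alpha^{1/(k-2)}\quad(k\ge3).$$
*If $U$ is strongly convex in $L$, then also*
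$$\mathcal E(\alpha)\le e^{-c/\alpha}\quad(k=2),\qquad\mathcal E(\alpha)\le C\alpha^{1/(k-2)}\quad(k\ge3).$$

**Proof.** For the lower bounds we construct a point with two farthest points in $Z$ that are not too close together. The connection between strong convexity and uniqueness of farthest points goes back to [10].

Put $\ell=\operatorname{diam}Z$ and $\rho=2/\alpha+d_2$. Denote the vectors $p,a$ of (5) by $w,a$. Take $\delta=e^{-C/\alpha}$ with large $C$ if $k=2$, and $\delta=c\alpha^{(k-1)/(k-2)}$ with small $c$ if $k\ge3$. For small $\alpha$, estimate (5) gives
$$\Delta_Z(w,\delta a)\ge3\rho\delta^2.$$

Consider the convex compact set $Y=\{y:\max_{z\in Z}\|z-y\|\le\rho\}$. Its defining constraint satisfies Slater's condition, since $\rho>\ell$ for small $\alpha$. The function
$$\chi(p)=\rho\|p\|-s(p,Z)-s(p,-Y)$$
is nonnegative, and
$$\chi(w+\delta a)+\chi(w-\delta a)-2\chi(w)\le\rho\delta^2-\Delta_Z(w,\delta a)\le-2\rho\delta^2.$$
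Therefore $\chi(w)\ge\rho\delta^2$.

Let $y$ minimize $(w,\cdot)$ on $Y$. By the Lagrange multiplier rule, $w=\sum_i\beta_iq_i$ is a finite sum with $\beta_i>0$, $q_i\in S_1$ and $y+\rho q_i\in Z$. In particular $\sum_i\beta_i\ge1$. For $p=q_1$,
$$\rho\delta^2\le\chi(w)=\rho-s(w,Z)+(w,y)\le\rho(1-(w,p)).$$
Thus $\sum_i\beta_i(q_i,p)\le1-\delta^2$, and some $q=q_i$ satisfies $(p,q)\le1-\delta^2$. Also $\|p-q\|\le\ell/\rho$, so $(p,q)\ge0$.

Since $Z\subset B_\rho(y)$, we have $z(p)=y+\rho p$ and $z(q)=y+\rho q$. So (11) holds with $\mu_1=\mu_2=1+\alpha d_2$, and $p,q$ form a cycle for the target
$$x=y+(\rho-1/\alpha)(p+q).$$
The distance from $x$ to $(z(p)+z(q))/2\in Z$ equals $d_2\|p+q\|/2\le d_2$. By (12), for small $\alpha$,
$$\operatorname{dist}(x,Z)\ge-f(p)=d_2-\tfrac12(\rho-1/\alpha)\|p-q\|^2\ge d_2-\frac{\ell^2}{2\rho}\ge d_1.$$
By (10), the residual at both points of the cycle is at least $\delta/\alpha$. This proves the lower bounds.

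Now let $U$ be strongly convex in $L$. For $p,q\in S_1$ with $\|p-q\|=\delta>0$, statement 2 of Theorem 1 gives
$$s(q,Z)-(q,z(p))\le(q-p,\,z(q)-z(p))\le C_0\,\delta\varphi_k(\delta).$$
The ratio $\varphi_k(\delta)/\delta$ is decreasing. For small $\alpha$ define $\delta_*$ by $C_0\varphi_k(\delta_*)/\delta_*=1/(4\alpha)$. By (9), every step of length at least $\delta_*$ lowers $f$ by at least $\delta_*^2/(4\alpha)$. Since $f$ is bounded below on $S_1$, some step is shorter than $\delta_*$. At that step (10) gives $\operatorname{res}(p_j)\le2\delta_*/\alpha$. Finally, $\delta_*=4e^{-1/(4C_0\alpha)}$ for $k=2$ and $\delta_*=(4C_0\alpha)^{(k-1)/(k-2)}$ for $k\ge3$, which gives the upper bounds. $\square$

The targets constructed in Theorems 3 and 4 depend on $\alpha$. These theorems therefore do not exclude convergence for an individual target, and they make no claim about variable steps such as the Armijo rule studied in [9].

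## References

1. *Some optimization problems with a reachable set of a linear controled system* (in Russian, with an English abstract).
2. M. V. Balashov, Strong convexity of reachable sets of linear systems, *Sb. Math.* **213**:5 (2022), 604–623.
3. E. S. Polovinkin, M. V. Balashov, *Elements of Convex and Strongly Convex Analysis*, Fizmatlit, Moscow, 2007 (in Russian).
4. H. Frankowska, C. Olech, $R$-convexity of the integral of set-valued functions, in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981, 117–129.
5. V. M. Veliov, On the convexity of integrals of multivalued mappings: applications in control theory, *J. Optim. Theory Appl.* **54** (1987), 541–563.
6. G. Colombo, K. T. Nguyen, On the minimum time function around the origin, *Math. Control Relat. Fields* **3** (2013), 51–82; arXiv:1110.0088.
7. A. R. Danilin, A. M. Il'in, On the structure of the solution of a perturbed time-optimal control problem, *Fundam. Prikl. Mat.* **4**:3 (1998), 905–926 (in Russian).
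8. M. V. Balashov, K. Z. Biglov, A. A. Tremba, On some problems with multivalued mappings, *Avtomat. i Telemekh.* (2024), no. 5, 58–85.
9. M. V. Balashov, A. A. Tremba, The gradient projection method for a supporting function on the unit sphere and its applications, *Comput. Math. Math. Phys.* **64**:4 (2024).
10. M. V. Balashov, G. E. Ivanov, On farthest points of sets, *Math. Notes* **80**:2 (2006), 159–166.
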